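# Global Nash Equilibrium in Large Non-convex Games: A Determinantal Existence Condition and an Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** A non-convex game need not have a global Nash equilibrium (NE), and the general results for many players provide only approximate ones. This paper determines when exact global NE exist in $N$-player games with pairwise influence $\mathcal O(1/N)$ and independent Gaussian shocks. The network is arbitrary, and the payoffs may be any continuous functions built from polynomials, exponentials and logarithms. No convexity, monotonicity or potential is assumed. When the mean-field equation is regular, we prove that the expected number of global NE is asymptotically a sum of explicit ratios of determinants. The probability of existence stays away from zero if and only if this sum does. Every game in the class meets both conditions after an arbitrarily small random change of boundedly many parameters. The probability tends to one if best responses are continuous outside a set of codimension two. Finally, we give an algorithm that, with probability as close to one as desired, finds all these equilibria to accuracy $\varepsilon$ in $\mathcal O(\log(N/\varepsilon))$ rounds of best responses.

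## 1 Introduction

Multi-agent learning, sensor networks and resource allocation involve many decision makers with non-convex objectives. The natural solution is a global NE, at which every player's action is a global minimizer of its own payoff. Global minimizers jump when the other players move. Fixed-point theorems therefore fail, and so may existence.

Chen et al. [1] studied payoffs $\Psi_i(\Lambda_i(x_i,\boldsymbol x_{-i}))$ with $\Psi_i$ convex and $\Lambda_i$ quadratic. They showed that a solution of a dual variational inequality is a global NE if it satisfies a duality relation. This test certifies a candidate that has already been computed. It leaves open which games have a global NE, and how to find one when the test fails.

We answer both questions for large games with heterogeneous players. The answer depends on two slopes of a player's best response. The *total slope* $K$ is the derivative of the average response. The *smooth slope* $H$ is the average of the derivative, and so ignores the jumps. With $A$ the coupling matrix, each mean-field equilibrium carries, on average,

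$$\frac{|\det(I-AH)|}{|\det(I-AK)|}$$

exact global NE.

A positive expected count does not by itself give existence, because equilibria could occur rarely and in large clusters. We exclude this with an algorithm. From the shocks alone it produces a list of bounded length that contains every typical equilibrium.

Our contributions are as follows.

- **Existence condition.** We prove the counting formula and a necessary and sufficient condition for existence with non-vanishing probability (Theorems 1 and 2).
- **Generic existence.** After a small random perturbation, every game in the class has a global NE with probability bounded below independently of $N$ (Theorem 3). For isotropic payoffs of the type in [1], this probability tends to one once the action dimension exceeds the number of quadratic measures.
- **Algorithm.** We find all the counted equilibria at a linear rate independent of $N$ (Theorem 4).

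Section 2 reviews earlier work and Section 3 states the model. Section 4 treats existence and Section 5 computation. Section 6 gives applications, and Sections 7 and 8 discuss the scope of the results. Complete proofs are in the Supplementary Materials.

## 2 Related Work

**Games with special structure.** Exact pure equilibria exist in convex [2], potential [3] and supermodular [4] games. The convergence analysis in [1] rests on monotonicity of a pseudo-gradient. This does not follow from convexity in each player's own variable, as $\Lambda_i=x_i^2-4x_1x_2$ shows, and we do not use that analysis.

**Approximate equilibria of large games.** Small individual influence yields approximate pure equilibria [5], [6]. Liu, Oudjane and Wan [7] obtain error $\mathcal O(1/N)$ in non-convex aggregative games. In the worst case, even approximate pure equilibria of Lipschitz games are PPAD-hard to find [8].

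**Exact equilibria of large games.** Carmona and Podczeck [9], [10] prove existence in anonymous games for topologically generic payoff distributions. Under smooth random shocks, existence can fail with positive limiting probability (Section 6). The closest works are those of Menzel [11], on aggregative games with discrete actions, and of Nutz, San Martin and Tan [12], who compute the expected number of equilibria in a stopping game. With discrete actions $H=0$, so our numerator does not appear there. Hübner [13] shows that a larger share of convex agents makes a zero duality gap more likely in random separable optimization, an effect akin to that of $H$. Games with independent payoffs at every profile [14] form a different model.

**Techniques.** Counting equilibria by an integral formula follows McLennan [15]. We also use planting [16], the sampling argument for cut norms [17], Lindeberg replacement [18] and decoupling [19]. Theorem 3 is in the spirit of smoothed analysis [20].

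## 3 Preliminaries on Game Theory

Player $i\in\{1,\dots,N\}$ chooses $x_i\in\Omega_i\subset\mathbb R^n$ to minimize

$$J_i(x_i,\boldsymbol x_{-i})=c_i(x_i,y_i),\qquad y_i=g_i+\sum_{j\ne i}A_{ij}x_j\in\mathbb R^q .\tag{1}$$

We call $y_i$ the *field* of player $i$, and put $A_{ii}=0$.

**Assumption 1.** Each $\Omega_i$ is nonempty and compact, and each $c_i$ is continuous. The pairs $(\Omega_i,c_i)$ come from a fixed finite list, definable in an o-minimal expansion of the real field.

Definability covers everything described by finitely many polynomial, exponential and logarithmic equations and inequalities [21], [22].

**Assumption 2.** We have $\|A_{ij}\|\le L/N$. The shocks $g_i\sim\mathcal N(b_i,\sigma^2I)$ are independent, with $|b_i|\le L$.

The constants $L$ and $\sigma>0$ are arbitrary, so the total interaction may be strong and the shocks small. The shocks are drawn before play, and (1) is a game of complete information.

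**Example 1 (canonical payoffs).** Let $J_i=\Psi_i(\Lambda_{i,1},\dots,\Lambda_{i,p})$, where

$$\Lambda_{i,k}=x_i^TP_{i,k}x_i+x_i^T\Big(g_{i,k}+\sum_{j\ne i}B_{ij,k}x_j\Big).$$

This is the bilinearly coupled model of [1] with random linear coefficients. It has the form (1) with $q=np$.

**Example 2 (distance payoffs).** The payoff $\frac1N\sum_j w_{ij}(|x_i-x_j|^2-d_{ij})^2$ takes the form (1) when each position is replaced by its vector of monomials of degree at most four. The shocks perturb the coefficients of the player's polynomial. The bounded data $w_{ij},d_{ij}$ need not be symmetric.

**Definition 1 (global NE).** A profile $x^\Diamond$ is a global NE if each $x_i^\Diamond$ minimizes $J_i(\cdot,\boldsymbol x_{-i}^\Diamond)$ over $\Omega_i$.

For each entry of the list, fix a definable *rule* $X_i(y)\in\arg\min c_i(\cdot,y)$, and write $X(y)=(X_i(y_i))_i$. The global NE consistent with these rules correspond one-to-one, through $x=X(y)$, to the solutions of

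$$T(y):=y-AX(y)=g.\tag{2}$$

Let $Z$ be their number.

**Remark 1.** Suppose that best responses are finite in number for every field, and unique for almost every field. Then almost surely $Z$ counts *all* global NE. Indeed, the best-response pairs $(y,x)$ with $x\ne X(y)$ form a definable set of dimension less than $qN$, so their image under $y-Ax$ is null.

Throughout, $|\cdot|$ is the Euclidean norm, $\|v\|_\infty=\max_i|v_i|$ and $\|v\|_1=\sum_i|v_i|$. Constants $C,c>0$ and terms $o(1)$, as $N\to\infty$, are uniform over $A$, $b$ and the assignment of rules to players. They may depend on the list, $L$, $\sigma$ and other fixed parameters.

## 4 Existence Condition of Global NE

We proceed in four steps.

**Step 1: Geometry of best responses**

**Definition 2.** A rule is *jump-free* if it is continuous outside a closed definable set of codimension at least two.

For example, $y/|y|$ is jump-free for $q\ge2$ but not for $q=1$. Write $\operatorname{osc}_i(y,\rho)=\sup_{|v|\le\rho}|X_i(y+v)-X_i(y)|$.

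**Lemma 1.** Each rule $X_i$ is $C^2$ outside a closed definable set $\Sigma_i$ of dimension less than $q$, which can be chosen with the following properties. Put

$$d_i(y)=\tfrac14\min\{1,\operatorname{dist}_{\ell^\infty}(y,\Sigma_i)\},\qquad h_i(y)=\sup_{|v|\le d_i(y)}\|DX_i(y+v)\|.$$

On every unit cube:

(a) The set $\{d_i\le\rho\}$ has volume at most $C\rho$.

(b) The function $h_i$ and all minors of $DX_i$ have $L^1$ norm at most $C$.

(c) If $X_i$ is jump-free, the integral of $\operatorname{osc}_i(\cdot,\rho)$ over $\{d_i\le\rho\}$ is $o(\rho)$ as $\rho\to0$.

**Step 2: Mean-field equation**

For a standard Gaussian vector $\xi_i$, define

$$m_i(u_i)=\mathbb E X_i(u_i+\sigma\xi_i),\qquad K_i=Dm_i,\qquad H_i(u_i)=\mathbb E\,DX_i(u_i+\sigma\xi_i).$$

Let $K(u)$ and $H(u)$ be the corresponding block-diagonal matrices. The set

$$\mathcal U=\{u:\ u=b+Am(u)\}$$

of mean-field equilibria is nonempty by Brouwer's theorem.

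**Definition 3.** The game is *$\kappa$-regular* if $\|(I-AK(u))^{-1}\|\le\kappa$ whenever $|u-b-Am(u)|\le\sqrt N/\kappa$. Its *existence index* is

$$\mathcal R=\sum_{u\in\mathcal U}\mathcal R(u),\qquad \mathcal R(u)=\frac{|\det(I-AH(u))|}{|\det(I-AK(u))|}.$$

Neither notion depends on the realized shocks.

**Step 3: Counting equilibria**

Let $\varphi$ be the density of $\mathcal N(0,\sigma^2I_{qN})$, and put $\Delta(y)=\det(I-A\,DX(y))$.

**Lemma 2.** The expected number of solutions of (2) in a measurable set $\mathcal Y$ is

$$\nu(\mathcal Y):=\int_{\mathcal Y}\varphi(T(y)-b)\,|\Delta(y)|\,dy .$$

**Theorem 1.** Fix $\kappa$. In $\kappa$-regular games, $|\mathcal U|\le C$ and

$$\mathbb EZ=\mathcal R+o(1).$$

The proof shows that $\nu$ concentrates near $\mathcal U$. Near each $u$, a law of large numbers turns $\Delta$ into the numerator, and a Gaussian integral gives the denominator. Details are in S.3.

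**Step 4: Existence condition**

**Theorem 2.** Fix $\kappa$, and consider $\kappa$-regular games.

(i) For each $\eta>0$ there are $c>0$ and $N_0$ such that $\mathcal R\ge\eta$ and $N\ge N_0$ imply $\mathbb P(Z\ge1)\ge c$. Hence, along any sequence of such games with $N\to\infty$,

$$\liminf\mathbb P(Z\ge1)>0\iff\liminf\mathcal R>0 .$$

(ii) If all rules are jump-free, then $\mathbb P(Z=|\mathcal U|)\to1$.

The proof is in S.5 and uses the algorithm of Section 5.

We now remove the hypotheses on $\kappa$ and $\mathcal R$. Let the $r$ columns of $V$ be the left singular vectors of $A$ whose singular values exceed $s_0$. The constant $s_0$, fixed in S.2, depends only on $\sigma$ and the rules. Thus $r\le nL^2/s_0^2$.

For $0<\epsilon<1/2$, the *$\epsilon$-perturbation* of the game replaces

$$b\ \text{ by }\ b+\sqrt N\,Vw,\qquad A_{ij}\ \text{ by }\ A_{ij}+(\theta-1)(VV^TA)_{ij}\quad(i\ne j),$$

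where $(\theta-1,w)$ is uniform on $[-\epsilon,\epsilon]^{r+1}$. Each $b_i$ and each $NA_{ij}$ moves by at most $C\epsilon$.

**Theorem 3.** Fix $\epsilon$. There are $c>0$ and $N_0$ such that the $\epsilon$-perturbation of **every** game satisfying Assumptions 1 and 2 with $N\ge N_0$ has a global NE with probability at least $c$. If the rules are jump-free, this probability tends to one, uniformly over all such games.

More precisely, for each $\beta>0$ there are $\kappa,\eta>0$ such that, for large $N$, the perturbed game is $\kappa$-regular with $\mathcal R\ge\eta$ with probability at least $1-\beta$.

The proof, in S.6, reduces both determinants to polynomials of bounded degree in $\theta$.

## 5 Approaching Global NE via Preconditioned Best Responses

### 5.1 Algorithm Design

At distances much larger than $1/N$ from an equilibrium, many players jump and $T$ behaves like $I-AK$. At much smaller distances nobody jumps, and $T$ behaves like $I-AH$. In between, only boundedly many players are undecided, and their actions can be enumerated.

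**Algorithm 1.** The input is $g$, a point $u\in\mathcal U$, the matrices $K=K(u)$ and $H=H(u)$, and constants $\mu,\tau,\gamma$.

1. Set $z=g+Am(u)$. Repeat $3\lceil\log_2N\rceil$ times
$$z\leftarrow z-(I-AK)^{-1}(z-AX(z)-g).$$
2. Put $S=\{j:d_j(z_j)\le2\mu^3\tau/N\}$. Stop if $|S|>\tau^2$.
3. Open one branch for each choice of points $p_j$, $j\in S$, from fixed $\gamma$-nets of the sets $\Omega_j$. In each branch, apply three times
$$z\leftarrow z-(I-AH)^{-1}(z-A\tilde x-g),\tag{3}$$
where $\tilde x_j=p_j$ for $j\in S$ and $\tilde x_j=X_j(z_j)$ otherwise.
4. Continue each branch by (3) with $\tilde x=X(z)$. Call these iterates $z^0,z^1,\dots$

For jump-free rules, use $\tilde x=X(z)$ in stage 3 as well, so that there is a single branch.

### 5.2 Convergence Analysis

**Theorem 4.** Fix $\kappa$ and $\beta>0$. There are constants $\eta,\mu,\tau,\gamma$ such that the following holds for $\kappa$-regular games and large $N$. Run Algorithm 1 from every $u\in\mathcal U$ with $\mathcal R(u)\ge\eta$. The total number of branches is at most $C$. With probability at least $1-\beta$, every equilibrium $x^\Diamond$ counted by $Z$ has a branch with

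$$\|X(z^k)-x^\Diamond\|_\infty\le C\,2^{-k/3}\qquad\text{for all }k\ge0 .$$

The proof, in S.4 and S.5, plants an equilibrium and shows that three consecutive steps halve the error. No stability of $u$ under best-response dynamics is required.

**Remark 2.** After the matrix inversions, one step costs $N$ best responses and $\mathcal O(N^2)$ arithmetic operations. The points $u$ are computed before the shocks are seen. They correspond to the zeros of a smooth map in $r=\mathcal O(1)$ variables (S.2).

## 6 Typical Scenarios

**Isotropic canonical games.** In Example 1, let each $P_{i,k}$ be a multiple of the identity, as in the log-sum-exp payoffs of [1].

**Corollary 1.** Let $\Omega_i$ be a ball centered at the origin, let $\Psi_i:\mathbb R^p\to\mathbb R$ be strictly convex and definable, and let $n>p$. Then the rules can be chosen jump-free. Hence a global NE exists with probability tending to one in $\kappa$-regular games of this type, and in the $\epsilon$-perturbation of every game of this type.

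**Games with zero-sum coupling.** Here the probability itself has a closed form.

**Corollary 2.** Let $c_i(x,y)=f_i(x)-x^Ty$ and $A^T=-A$, with no convexity assumed of $f_i$. Then the game is $\kappa$-regular for a constant $\kappa$, the set $\mathcal U$ is a single point $u$, and

$$\mathbb P(Z\ge1)=\frac{\det(I-AH(u))}{\det(I-AK(u))}+o(1).$$

For instance, take $\Omega_i=[-1,1]$, $f_i(x)=-x^2$ and $b=0$. Split the players into two equal groups, with $A_{ij}=L/N=-A_{ji}$ for $i$ in the first and $j$ in the second. Then $H=0$ and $K=\sqrt{2/\pi}\,\sigma^{-1}I$. By Remark 1, the probability that any global NE exists tends to

$$\Big(1+\frac{L^2}{2\pi\sigma^2}\Big)^{-1}.$$

Exponentiating the payoffs gives a canonical game with $n=p=1$. So the hypothesis $n>p$ in Corollary 1 cannot simply be dropped.

**A regular game with vanishing index.** Let $x_i=(s,t)\in[-1,1]^2$, $q=1$, $b=0$, $\sigma=1$, and

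$$c_i=(s-y)^2-t^2+ty,\qquad A_{ij}=\frac{\lambda}{N-1}(1,1),\qquad \lambda=\frac1{\mathbb P(|\xi_1|<1)}.$$

The best response clips $y$ to $[-1,1]$ in $s$ and sets $t=-\operatorname{sign}y$. The mean of $s+t$ has slope

$$k(a)=\mathbb P(|a+\xi_1|<1)-\sqrt{2/\pi}\,e^{-a^2/2},$$

and $\sup_a\lambda k(a)<1$. Up to $\mathcal O(1/N)$ in norm, $AK(u)$ is the rank-one matrix with entries $\lambda k(u_j)/N$. So $I-AK$, and each of its averages along a segment, has a bounded inverse for large $N$.

The game is therefore regular, with $\mathcal U=\{0\}$. But $AH(0)\mathbf 1=\mathbf 1$, so $\mathcal R=0$. The probability of a global NE tends to zero, although the mean-field equilibrium is unique and nondegenerate.

## 7 Discussions

The last example shows why a regular mean-field equilibrium is not enough when actions are continuous. A single jump moves the fields by about $1/N$. If $I-AH$ is singular, the smoothly responding players amplify this displacement, and the jumping player can regret either choice. With finitely many actions $H=0$, and this cannot happen.

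The results have limits. They are asymptotic, the dimensions $n$ and $q$ are fixed, and influences must be $\mathcal O(1/N)$, which excludes sparse networks with strong links. We claim no polynomial dependence of the constants on $L/\sigma$. The cost estimate assumes exact real arithmetic and access to each player's fixed-dimensional best response.

## 8 Conclusions and Future Directions

In large non-convex games with Gaussian shocks, two determinants decide whether exact global NE exist with non-vanishing probability. The condition holds generically, and the equilibria can be computed at a linear rate. The limiting distribution of $Z$ and the extension to sparse networks remain open.

## References

[1] G. Chen, G. Xu, F. He, Y. Hong, L. Rutkowski, D. Tao, "Global Nash equilibrium in non-convex multi-player game: Theory and algorithms," arXiv:2301.08015.

[2] J. B. Rosen, "Existence and uniqueness of equilibrium points for concave N-person games," *Econometrica* 33, 1965.

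[3] D. Monderer, L. S. Shapley, "Potential games," *Games Econ. Behav.* 14, 1996.

[4] D. M. Topkis, "Equilibrium points in nonzero-sum n-person submodular games," *SIAM J. Control Optim.* 17, 1979.

[5] E. Kalai, "Large robust games," *Econometrica* 72, 2004.

[6] Y. Azrieli, E. Shmaya, "Lipschitz games," *Math. Oper. Res.* 38, 2013.

[7] K. Liu, N. Oudjane, C. Wan, "Approximate Nash equilibria in large non-convex aggregative games," arXiv:2011.12604.

[8] P. W. Goldberg, M. Katzman, "PPAD-complete approximate pure Nash equilibria in Lipschitz games," *Theoret. Comput. Sci.*, 2023.

[9] G. Carmona, K. Podczeck, "Pure strategy Nash equilibria of large finite-player games and their relationship to non-atomic games," *J. Econ. Theory* 187, 2020.

[10] G. Carmona, K. Podczeck, "Strict pure strategy Nash equilibria in large finite-player games," *Theor. Econ.* 16, 2021.

[11] K. Menzel, "Inference for games with many players," *Rev. Econ. Stud.* 83, 2016.

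[12] M. Nutz, J. San Martin, X. Tan, "Convergence to the mean field game limit: A case study," arXiv:1806.00817.

[13] T. Hübner, "Why is the European electricity auction often in equilibrium? Duality gaps in partially nonconvex optimization," arXiv:2503.02464.

[14] Y. Rinott, M. Scarsini, "On the number of pure strategy Nash equilibria in random games," *Games Econ. Behav.* 33, 2000.

[15] A. McLennan, "The expected number of Nash equilibria of a normal form game," *Econometrica* 73, 2005.

[16] D. Achlioptas, A. Coja-Oghlan, "Algorithmic barriers from phase transitions," *FOCS*, 2008.

[17] N. Alon, W. Fernandez de la Vega, R. Kannan, M. Karpinski, "Random sampling and approximation of MAX-CSPs," *J. Comput. Syst. Sci.* 67, 2003.

[18] S. Chatterjee, "A generalization of the Lindeberg principle," *Ann. Probab.* 34, 2006.

[19] M. Rudelson, R. Vershynin, "Hanson–Wright inequality and sub-Gaussian concentration," *Electron. Commun. Probab.* 18, 2013.

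[20] D. Spielman, S.-H. Teng, "Smoothed analysis of algorithms," *J. ACM* 51, 2004.

[21] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge, 1998.

[22] A. J. Wilkie, "Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function," *J. Amer. Math. Soc.* 9, 1996.

[23] Y. Yomdin, G. Comte, *Tame Geometry with Application in Smooth Analysis*, Springer, 2004.

# Supplementary Materials

## S.1 Definable maps and proof of Lemma 1

We use the following facts from [21]. Definable selections and $C^2$ cell decompositions exist. The number of connected components is bounded in a definable family. Definable maps do not raise dimension, and those with finite fibers preserve it.

We also use a covering bound [23]. Within a cube of side $s$, a closed definable set of dimension $k$ is covered by $C(s/\rho)^k$ cubes of side $\rho\le s$. To see this, translate the grid so that its flats of codimension greater than $k$ miss the set. If a grid cube meets the set, a smallest face meeting it contains a whole component of the section by the flat of that face. There are $\mathcal O((s/\rho)^k)$ relevant flats, each with boundedly many components.

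**Proof of Lemma 1.** Drop the index $i$. Take a cell decomposition such that, on each open cell, $X$ is $C^2$ and all its first and second partial derivatives have constant sign. Let $\Sigma$ be the complement of the union of the open cells. The covering bound gives

$$\operatorname{vol}\big(\{d\le\rho\}\cap\text{cube of side }s\big)\le Cs^{q-1}\rho\qquad(\rho\le s\le1),\tag{s.1}$$

and hence (a).

An $l\times l$ minor of $DX$ is the Jacobian of a bounded map $\mathbb R^l\to\mathbb R^l$, obtained by freezing $q-l$ variables. Regular preimages are isolated, so their number is uniformly bounded. The area formula and Fubini's theorem bound the integral of the minor.

Let $f$ be the absolute value of an entry of $DX$. The open cube of half-side $4d(y)$ about $y$ lies in one cell, so $f$ is monotone in each coordinate there. For $|v|\le d(y)$, the value $f(y+v)$ is thus at most the average of $f$ over some cube of side $d(y)$ with a corner at $y+v$. Therefore

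$$h(y)\le C\,d(y)^{-q}\int_{|z-y|_{\ell^\infty}\le2d(y)}\|DX(z)\|\,dz .$$

In this integral $d(y)/2\le d(z)\le3d(y)/2$. Integrating over $y$ and exchanging the integrals proves (b).

For (c), cover the $s$-neighborhood of the codimension-two set, within the unit cube, by $Cs^{2-q}$ cubes of side $s$. By (s.1) they contribute at most $Cs\rho$. Elsewhere $\operatorname{osc}(\cdot,\rho)\to0$ uniformly, so the contribution is $o(\rho)$ by (a). Now let $s\to0$. $\square$

Write $\mathbb P_u$ for the law of $y=u+\sigma\xi$, with $\xi$ standard Gaussian, and put $\delta=X(y)-m(u)$. Summing Lemma 1 over unit cubes shows that $m_j,K_j,H_j$ are bounded with bounded derivatives. It also gives, for every $u$,

$$\mathbb P_u(d_j(y_j)\le\rho)\le C\rho,\qquad \mathbb E_u\operatorname{osc}_j(y_j,\rho)\le C\rho .\tag{s.2}$$

For $\|u\|_\infty\le C$, and in particular for $u\in\mathcal U$, the densities of the $y_j$ are dominated by a multiple of one Gaussian density. The variables $h_j(y_j)$ are then uniformly integrable.

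For a jump-free rule, (b) and (c) give $m_j(u_j+v)-m_j(u_j)=H_jv+o(|v|)$. Hence $K_j=H_j$.

## S.2 Matrix estimates and reduction of dimension

Call a block matrix *flat* if its blocks are $\mathcal O(1/N)$. Its Frobenius norm is then bounded, and its block rows and columns have norm $\mathcal O(N^{-1/2})$.

**(F1)** If $M,M'$ are flat and $\|D\|\le C$, then $MDM'$ is flat.

**(F2)** If $M$ is flat, then $|\det(I+M)|\le C$ and $\|(I+M)^{-1}\|\le C/|\det(I+M)|$. Indeed, the singular values of $I+M$ satisfy $\sum(s_i^2-1)\le C$. Apply $s^2\le e^{s^2-1}$ to all of them, and then to all but the smallest.

**(F3)** Let $D$ be bounded and block diagonal, with $\|(I-AD)^{-1}\|\le C$. Then
$$R=(I-AD)^{-1}A=A+AD(I-AD)^{-1}A$$
is flat, and $(I-AD)^{-1}=I+RD$. Hence $|\det(I-AD)|\ge c$.

**(F4)** For flat $M$ and $D\in\{K,H\}$, we have $\|M(D(u)-D(u'))\|_F\le C|u-u'|/\sqrt N$.

We also need a law of large numbers.

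**(LLN)** Let $U_j$ be independent, uniformly integrable vectors of bounded dimension. Let $F$ be a form of fixed degree $k$ with coefficients $\mathcal O(N^{-k})$, each of whose monomials involves $k$ distinct players. Then $\mathbb E|F(U)-F(\mathbb EU)|=o(1)$. For bounded $U_j$ the variance is $\mathcal O(1/N)$, and truncation gives the general case.

Put $A'=A-VV^TA$, so that $\|A'\|\le s_0$ and $V^TA'=0$. Each column of $V$ is $A$ applied to a vector of norm at most $1/s_0$. So $V$ has rows $\mathcal O(N^{-1/2})$, and $A'$ is flat. Choose $s_0$ so that $s_0\|K\|\le1/2$ and $s_0\|H\|\le1/2$ everywhere, and small enough for Lemma S2 below.

For $a\in\mathbb R^r$, the contraction equation $u=b+Va+A'm(u)$ has a unique solution $u(a)$, which is smooth and 2-Lipschitz in $a$. Put

$$G(a)=a-V^TAm(u(a)),\qquad\text{so that}\qquad u(a)-b-Am(u(a))=VG(a).$$

The zeros of $G$ correspond bijectively to $\mathcal U$ and lie in $|a|\le C\sqrt N$. By (F4), $DG$ is $C/\sqrt N$-Lipschitz.

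Suppose that the game is $\kappa$-regular. Differentiating the last identity and using $V^TDu=I$ gives $DG^{-1}=V^T(I-AK)^{-1}V$ wherever $|G|\le\sqrt N/\kappa$. The zeros are therefore $c\sqrt N$ apart, and $|\mathcal U|\le C$.

In that region, the flow $\dot a=-DG^{-1}G$ decreases $|G|$ exponentially and tends to a zero within distance $\kappa|G(a)|$. Consequently

$$|G(a)|\ge c\operatorname{dist}(a,G^{-1}(0))\qquad\text{for }|a|\le C\sqrt N .\tag{s.3}$$

## S.3 Proofs of Lemma 2 and Theorem 1

**Proof of Lemma 2.** The set where some $y_i\in\Sigma_i$ has dimension less than $qN$, so its image under $T$ is null. On its complement $T$ is $C^1$, and the area formula applies. $\square$

**Lemma S1.** For $u\in\mathcal U$, we have $\mathbb E_u|\Delta-\det(I-AH(u))|=o(1)$.

*Proof.* Expansion in principal minors and the Cauchy–Binet formula give

$$\Delta=\sum_k(-1)^k\sum_{|I|=|J|=k}\det A_{IJ}\,\det(DX)_{JI}.\tag{s.4}$$

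A term vanishes unless $I$ and $J$ take equally many indices from each player. There are at most $(CN)^k/k!$ remaining pairs. For each of them, $\det(DX)_{JI}$ is, up to sign, a product of at most $k$ independent minors. Hadamard's inequality gives $|\det A_{IJ}|\le(L\sqrt k/N)^k$.

By Lemma 1(b), the terms of degree $k$ have total expected absolute value at most $(C/\sqrt k)^k$, which is summable. The same holds with $H$ in place of $DX$. For fixed $k$, the pairs involving fewer than $k$ players contribute $\mathcal O(1/N)$, and (LLN) applies to the rest. $\square$

**Lemma S2.** For $t\ge0$, put

$$\widehat W=\exp\big(\sigma^{-1}\xi^TA'\delta+\sigma^{-1}t|V^T\xi|+|V^TA\delta|\big).$$

Then $\mathbb E_u[\widehat W^2(1+|\Delta|)]\le C_t$ for every $u\in\mathbb R^{qN}$.

*Proof.* We first show that, for every set $S$ of players,

$$\mathbb E_u[\widehat W^2\mid y_S]\le C_t\exp\Big(C_t\sum_{j\in S}(1+|\xi_j|)\Big).\tag{s.5}$$

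The $\delta_j$ are bounded and $A'$ is flat. Apart from a quantity bounded by the exponent in (s.5), $\log\widehat W$ is thus at most the sum of the following five terms, in which $i,j\notin S$:

$$\frac1\sigma\sum_{i\ne j}\xi_i^TA'_{ij}\delta_j,\quad \frac CN\sum_i|\xi_i|,\quad \frac1\sigma\sum_i\xi_i^T(A'\delta_S)_i,\quad \frac t\sigma|V^T\xi_{S^c}|,\quad |V^TA\delta_{S^c}| .$$

By Hölder's inequality, it suffices to bound the exponential moment of ten times each term. The third term is Gaussian with variance at most $C|S|$. The second, fourth and fifth have bounded exponential moments of every fixed order, because $r$ is bounded and $\delta$ is sub-Gaussian by Hoeffding's lemma.

The first term is four times the average, over a uniformly random set $\mathcal J$, of the same sum restricted to $i\in\mathcal J$ and $j\notin\mathcal J$. Apply Jensen's inequality, and then Hoeffding's lemma to the $\delta_j$. The moment is at most an average of quantities $\mathbb E\exp(C_0|M^T\xi_{\mathcal J}|^2)$, where $M$ is a submatrix of $A'$. Here $C_0$ depends only on $\sigma$ and the rules. If $C_0s_0^2\le1/4$, each quantity is at most $\exp(2C_0\|A'\|_F^2)\le C$. This proves (s.5).

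Now apply (s.5) to each term of (s.4), with $S$ the set of players it involves. By Lemma 1(b), a minor multiplied by $e^{C_t|\xi_j|}$ still has bounded mean. The terms of degree $k\ge1$ therefore contribute at most $(C_t/\sqrt k)^k$. $\square$

**Proof of Theorem 1.**

*Localization.* Let $D(a,t)=\{y:|V^TAX(y)-a|\le t\}$. The density of $\nu$ with respect to $\mathbb P_{u(a)}$ is $W|\Delta|$, where $W=\varphi(T(y)-b)/\varphi(\sigma\xi)$. With $\vartheta=V^TAX(y)-a$, we have

$$T(y)-b=\sigma\xi-A'\delta-V\vartheta,\qquad V^TA\delta=G(a)+\vartheta .$$

Hence, on $D(a,t)$,

$$W\le e^{t-|G(a)|}\,\widehat W .\tag{s.6}$$

Lemma S2 gives $\nu(D(a,t))\le C_te^{-|G(a)|}$.

For $u=u(a)\in\mathcal U$, write $D_u(t)=D(a,t)$. For fixed $t$ and large $N$, these sets are disjoint. The sets $D(a,\sqrt r)$ with $a\in\mathbb Z^r$ and $|a|\le C\sqrt N$ cover the whole space. By (s.3),

$$\nu\Big(\mathbb R^{qN}\setminus\bigcup_{u\in\mathcal U}D_u(t)\Big)\le Ce^{-ct}.\tag{s.7}$$

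*The numerator.* Fix $u\in\mathcal U$. By (s.6) and Lemma S2, $\mathbb E_u[W^2(1+|\Delta|);D_u(t)]\le C_t$. Lemma S1 and the Cauchy–Schwarz inequality give, uniformly over $\mathcal Y\subset D_u(t)$,

$$\nu(\mathcal Y)=|\det(I-AH)|\,\mathbb E_u[W;\mathcal Y]+o(1)\le C_t\,\mathbb P_u(\mathcal Y)^{1/2}+o(1).\tag{s.8}$$

*The denominator.* Since $u\in\mathcal U$,

$$\log W=\sigma^{-1}\xi^TA\delta-\tfrac12\sigma^{-2}|A\delta|^2 .$$

This is a quadratic form, with a flat matrix, in the independent centered vectors $(\xi_j,\delta_j)$. Define $\widetilde W$ by replacing these vectors with Gaussian ones of the same covariances.

The diagonal parts of the two forms have the same mean and variance $\mathcal O(1/N)$. The off-diagonal part is affine in each vector, with a coefficient whose third absolute moment is $\mathcal O(N^{-3/2})$. Replacing the vectors one at a time thus changes the mean of a test function with three bounded derivatives by $\mathcal O(N^{-1/2})$ in total. By uniform approximation, for each fixed $s$,

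$$\mathbb E_u\min(W,s)=\mathbb E\min(\widetilde W,s)+o(1).\tag{s.9}$$

Differentiating the Gaussian density gives $\mathbb E\,\delta_j\xi_j^T=\sigma K_j$. The Gaussian version of $\delta$ is therefore $\sigma K\xi+\zeta$, with $\zeta$ independent of $\xi$. Put $\xi'=(I-AK)\xi-A\zeta/\sigma$. Then $\log\widetilde W=(|\xi|^2-|\xi'|^2)/2$, and a change of variables gives

$$\mathbb E\widetilde W=|\det(I-AK)|^{-1}.$$

Under the law with density proportional to $\widetilde W$, the vector $\xi'$ is standard Gaussian and independent of $\zeta$, whose law is unchanged. Moreover $\xi=\xi'+R(K\xi'+\zeta/\sigma)$, with $R$ flat by (F3). So $\log\widetilde W$ has bounded second moment under this law, and

$$\mathbb E[\widetilde W;\widetilde W>s]\le C/\log^2s .$$

Chebyshev's inequality gives $\mathbb P_u(D_u(t)^c)\le C/t^2$. Taking $s=t\ge2$ in (s.9), we obtain

$$\mathbb E_u[W;D_u(t)]\ge\mathbb E\widetilde W-C/\log^2t-o(1).$$

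In the other direction, $\mathbb E_u[W;D_u(t)]\le\mathbb E\widetilde W+C_t/s+o(1)$ for every $s$. With (s.8), this yields

$$|\nu(D_u(t))-\mathcal R(u)|\le C/\log^2t+o(1).\tag{s.10}$$

Sum over $\mathcal U$, add (s.7), and let $t\to\infty$. $\square$

## S.4 Convergence analysis of Algorithm 1

Fix $u\in\mathcal U$ in a $\kappa$-regular game. In this section $y$ has law $\mathbb P_u$, and the algorithm receives $g=T(y)$. Thus $y$ is a planted solution of (2).

Put $R=(I-AK)^{-1}A$ and $e_j(v)=X_j(y_j+v)-X_j(y_j)-K_jv$. In stage 1, the error $v=z-y$ evolves by $v\mapsto Re(v)$. Let $\mathbb B(\rho)=\{\|v\|_\infty\le\rho\}$.

**Lemma S3.** Let $1/N\le\rho\le2N^{-1/4}$ and $\ell=N\rho$. With probability at least $1-C(\rho+\ell^{-1/2})$, the third iterate of $v\mapsto Re(v)$ maps $\mathbb B(\rho)$ into $\mathbb B(\rho/2)$.

*Proof.* Let $\alpha>0$ be a small constant, chosen at the end. Constants $C$ in this proof do not depend on $\alpha$. We discard at most $C_\alpha$ events, each of probability at most $C_\alpha(\rho+\ell^{-1/2})$.

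*Oscillations.* For deterministic $\bar v$ and $s\le1$, put $o_j(\bar v,s)=\sup_{|v-\bar v_j|\le s}|e_j(v)-e_j(\bar v_j)|$. These variables are independent and bounded, with means at most $C_1s$ by (s.2). Hence

$$\sum_jo_j(\bar v,s)\le2C_1Ns\tag{s.11}$$

except with probability $C/(Ns)$. We assume (s.11) for each pair $(\bar v,s)$ used below.

Since $R$ is flat, there is a constant $\lambda\ge1$ such that one step maps $\mathbb B(s)$ into $\mathbb B(\lambda s)$ for $s=\rho$ and $s=\lambda\rho$. Put $\omega_j=o_j(0,\lambda^2\rho)$ and $\|v\|_\omega=\sum\omega_j|v_j|$. Then $\sum\omega_j\le C\ell$.

For $v,\bar v\in\mathbb B(\lambda^2\rho)$, separating the players with $|v_j-\bar v_j|>s$ gives

$$\|e(v)-e(\bar v)\|_1\le2C_1Ns+\frac2s\|v-\bar v\|_\omega .\tag{s.12}$$

*Splitting $R$.* Write $R=R^0+R'$, where $R^0$ retains the singular values above $\alpha^8$. The rank of $R^0$ is at most $C_\alpha$. Since $R^0=R(R^0)^+R$, both parts have blocks at most $C_\alpha/N$.

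Let $\Theta$ multiply block $j$ by $\omega_j$, and put

$$F(\omega)=\operatorname{tr}\big[(\Theta R'\Theta R'^T)^2\big]\ \ge\ \|\Theta^{1/2}R'\Theta^{1/2}\|^4 .$$

This is a quartic form in $\omega$ with coefficients at most $C_\alpha N^{-4}$, and

$$F(\mathbb E\omega)\le C\rho^4\|R'\|^2\|R'\|_F^2\le C\alpha^{16}\rho^4 .$$

Monomials with a repeated index contribute at most $C_\alpha N^{-4}\ell^3$ in mean, and likewise at $\mathbb E\omega$. The remaining part has variance at most $C_\alpha N^{-8}\ell^7$, since only monomials sharing an index are correlated. By Markov's inequality we may assume $\|\Theta^{1/2}R'\Theta^{1/2}\|\le C\alpha^4\rho$. The Cauchy–Schwarz inequality then gives

$$\|R'f\|_\omega\le C\alpha^4\rho\ell\qquad\text{whenever }|f_j|\le\omega_j\text{ for all }j.\tag{s.13}$$

*A finite net.* The set $\{R^0f:\|f\|_1\le C\ell\}$ lies in $\mathbb B(C_\alpha\rho)$ and in a subspace of dimension at most $C_\alpha$. It has a deterministic $\alpha^4\rho$-net, for $\|\cdot\|_\infty$, of size at most $C_\alpha$. Project the net points blockwise onto $\mathbb B(\lambda\rho)$.

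For each resulting point $\bar v$, we have $|\mathbb Ee_j(\bar v_j)|\le C\rho^2$ and $\mathbb E|e_j(\bar v_j)|^2\le C\rho$. Separating the term $j=i$ in $(Re(\bar v))_i$ and using independence gives

$$\mathbb E\|Re(\bar v)\|_\omega\le C\ell\big(N^{-1}+\rho^2+\sqrt{\rho/N}\big)\le C\rho\ell(\rho+\ell^{-1/2}).$$

We may therefore assume $\|Re(\bar v)\|_\omega\le\alpha^2\rho\ell$ at all these points.

*Three steps.* Let $v^0\in\mathbb B(\rho)$ have iterates $v^1,v^2,v^3$. By (s.13), some projected net point satisfies $\|v^1-\bar v\|_\omega\le C\alpha^4\rho\ell$.

Applying (s.12) with $s=\alpha^2\rho$ gives $\|v^2-Re(\bar v)\|_\infty\le C\alpha^2\rho$. Hence $\|v^2\|_\omega\le C\alpha^2\rho\ell$.

Applying (s.12) to $v^2$ and $0$, with $s=\alpha\rho$, gives $\|v^3\|_\infty\le C\alpha\rho$. Choose $\alpha$ so that $C\alpha\le1/2$. $\square$

**Lemma S4.** Suppose $\mathcal R(u)\ge\eta$. There is a constant $\mu$ such that, for each $\tau\ge1$ and a suitable constant $\gamma$, there is a set $\mathcal Y_u$ with

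$$\mathbb P_u(\mathcal Y_u)\ge1-C_\eta\tau^{-1/2}-o(1)$$

and the following property. For $y\in\mathcal Y_u$, some branch of Algorithm 1 on input $T(y)$ converges to $y$, with $\|X(z^k)-X(y)\|_\infty\le C2^{-k/3}$. For jump-free rules, the single branch does so.

*Proof.* *Stage 1.* The initial error is $-A\delta$. By Hoeffding's inequality, it lies in $\mathbb B(N^{-1/4})$ with probability $1-o(1)$. Apply Lemma S3 at the radii $2^l\tau/N\le2N^{-1/4}$, $l\ge0$. The failure probabilities sum to at most $C\tau^{-1/2}+o(1)$. Outside these events, stage 1 ends with error in $\mathbb B(\tau/N)$.

*Stage 2.* Each $d_j$ is 1-Lipschitz. So $d_j(y_j)\le3\mu^3\tau/N$ for $j\in S$, and $d_j(y_j)\ge\mu^3\tau/N$ for $j\notin S$. By (s.2), except with probability $C_\mu/\tau$,

$$|S|\le\tau^2\qquad\text{and}\qquad\min_jd_j(y_j)\ge\frac1{\tau N}.\tag{s.14}$$

*Linearization.* By (F2) and (F3), $Q=(I-AH)^{-1}A$ is flat. Let $Y=DX(y)-H$, whose blocks $Y_j$ are independent, centered and uniformly integrable. Let $\chi_j$ be the supremum of

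$$|X_j(y_j+v)-X_j(y_j)-DX_j(y_j)v|/|v|$$

over $0<|v|\le\min\{d_j(y_j),N^{-1/2}\}$. Since $\chi_j\le2h_j(y_j)$, dominated convergence gives $\mathbb E\chi_j=o(1)$.

For a suitable constant $\mu$, the following hold with probability $1-o(1)$, where matrix norms are induced by $\|\cdot\|_\infty$:

$$\sum_j\chi_j=o(N),\quad\max_jh_j(y_j)=o(N),\quad\|QY\|_\infty\le\mu-2,\quad\|(QY)^3\|_\infty=o(1).$$

The first three follow from Markov's inequality, uniform integrability and (LLN) applied to $\sum\|Y_j\|$. For the last, use

$$\|(QY)^3\|_\infty\le\frac CN\sum_{i,l}\|Y_i\|\,\Big\|\sum_jQ_{ij}Y_jQ_{jl}\Big\|\,\|Y_l\| .$$

The part with $i,j,l$ distinct has mean $o(1)$ by (LLN). The rest is at most $CN^{-3}\max_j\|Y_j\|\,(\sum_j\|Y_j\|)^2=o(1)$.

*Stage 3.* The update (3) sends the error $v$ to $v^+=Q(\tilde x-X(y)-Hv)$. As long as $v\in\mathbb B(\mu^3\tau/N)$,

$$\|v^+-QYv\|_\infty\le o(1)\|v\|_\infty+\frac CN\sum_{j\in S}|\tilde x_j-X_j(y_j)|.\tag{s.15}$$

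In some branch the last sum is at most $\tau^2\gamma$. For small $\gamma$, induction shows that the error after $l\le3$ steps lies in $\mathbb B(\mu^l\tau/N)$.

Since $\|(QY)^3\|_\infty=o(1)$, the error after three steps is at most $(C\mu^2\tau^2\gamma+o(1))/N$. Choose $\gamma$ so that this is at most $1/(\mu^3\tau N)$.

For jump-free rules and $\tilde x=X(z)$, apply Lemma 1(c) with $\rho=3\mu^3\tau/N$. The last sum in (s.15) is then $o(1)$ with probability $1-o(1)$, and the same conclusion follows.

*Stage 4.* By (s.14), we have $\|v^+-QYv\|_\infty\le o(1)\|v\|_\infty$ on $\mathbb B(1/(\tau N))$. The iterates stay in this ball, and every three steps halve the error. Finally, $|X_j(z_j)-X_j(y_j)|\le h_j(y_j)|v_j|\le N|v_j|$. $\square$

## S.5 Proofs of Theorems 2 and 4

**Proof of Theorem 2.** For given $u$, the branches depend only on $g$, and their number is at most a constant $M$. By Lemma S4, equation (2) has at most $M$ solutions in $\mathcal Y_u$, whatever $g$ is. Lemma 2, (s.8) and (s.10) give

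$$\begin{aligned}M\,\mathbb P\big(\text{(2) has a solution in }D_u(t)\big)&\ge\nu(\mathcal Y_u\cap D_u(t))\\&\ge\mathcal R(u)-\frac C{\log^2t}-C_{t,\eta}\tau^{-1/4}-o(1).\end{aligned}$$

If $\mathcal R\ge\eta$, some $u$ has $\mathcal R(u)\ge\eta/C$. Choosing $t$ and then $\tau$ large proves the lower bound in (i). The converse follows from $\mathbb P(Z\ge1)\le\mathbb EZ$ and Theorem 1.

For jump-free rules, $K=H$, so $\mathcal R(u)=1$, and also $M=1$. The sets $D_u(t)$ are disjoint, so the display gives $\mathbb P(Z\ge|\mathcal U|)\to1$. Since $\mathbb EZ=|\mathcal U|+o(1)$, (ii) follows. $\square$

**Proof of Theorem 4.** A solution that no branch reaches at the stated rate must lie in one of three places:

- outside all the sets $D_u(t)$;
- in some $D_u(t)$ with $\mathcal R(u)<\eta$;
- in some $D_u(t)\setminus\mathcal Y_u$ with $\mathcal R(u)\ge\eta$.

By (s.7), (s.10) and (s.8), the expected number of such solutions is at most

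$$C\eta+C/\log^2t+C_{t,\eta}\tau^{-1/4}+o(1).$$

Choose $\eta$, then $t$, then $\tau$, so that this is less than $\beta$. $\square$

## S.6 Proof of Theorem 3

By Theorem 2, it suffices to prove the last assertion. If $r=0$, then $\|AK\|$ and $\|AH\|$ are at most $1/2$, and (F2) and (F3) give the claim. Assume $r\ge1$.

Put $A_\theta=A'+\theta VV^TA$. The perturbed coupling $\widetilde A$ is $A_\theta$ with its diagonal blocks deleted, so $\|\widetilde A-A_\theta\|\le C/N$.

For $\alpha\in\mathbb R^r$, let $u_\alpha=u(\sqrt N\alpha)$ in the unperturbed game. For $D\in\{K(u_\alpha),H(u_\alpha)\}$, put $M_D=V^TAD(I-A'D)^{-1}V$. Define

$$f(\theta,\alpha)=\det(I-\theta M_K)\det(I-\theta M_H),$$

$$\Phi(\theta,\alpha)=\big(\theta,\ \alpha-\theta V^TAm(u_\alpha)/\sqrt N\big).$$

By (F4), both are $C$-Lipschitz on the box $[\frac12,\frac32]\times[-C,C]^r$. The Woodbury identity gives, for both choices of $D$,

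$$\|(I-A_\theta D)^{-1}\|\le C/|f(\theta,\alpha)| .\tag{s.16}$$

For fixed $\alpha$, we can write $f=\prod_{k=1}^{2r}(1-\theta\lambda_k)$ with complex $\lambda_k$. If $|f|\le s$, then $|1/\theta-\lambda_k|\le2s^{1/(2r)}$ for some $k$. So the set $\mathcal B_s=\{|f|\le s\}$ in the box has volume at most $Cs^{1/(2r)}$.

Divide the box into cells with sides comparable to $s$. Every cell that meets $\mathcal B_s$ lies in $\mathcal B_{Cs}$. Since $\Phi$ is Lipschitz, the $s$-neighborhood of $\Phi(\mathcal B_s)$ also has volume at most $Cs^{1/(2r)}$. Choose $s$ so that $(\theta,w)$ avoids this neighborhood with probability at least $1-\beta$, and assume that it does.

Let $\kappa=C'/s$ with $C'$ large, and suppose that

$$|u-b-\sqrt NVw-\widetilde Am(u)|\le\sqrt N/\kappa .$$

Put $\alpha=w+\theta V^TAm(u)/\sqrt N$, so that $(\theta,\alpha)$ lies in the box. For large $N$, the contraction property gives $|u-u_\alpha|\le4\sqrt N/\kappa$. Hence

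$$|\Phi(\theta,\alpha)-(\theta,w)|\le C/\kappa<s,$$

and therefore $|f(\theta,\alpha)|>s$.

Passing from $(A_\theta,u_\alpha)$ to $(\widetilde A,u)$ changes $I-A_\theta D$ by at most $C/\kappa+C/N$ in norm, by (F4). By (s.16), both $I-\widetilde AK(u)$ and $I-\widetilde AH(u)$ have inverses of norm at most $\kappa$. The perturbed game is thus $\kappa$-regular, and (F2) and (F3) give $\mathcal R\ge\eta$ for a constant $\eta>0$. $\square$

## S.7 Proofs of Corollaries 1 and 2

**Proof of Corollary 1.** The payoff is $\Psi(|x|^2a+Y^Tx)$, where $a\in\mathbb R^p$ is fixed and the field is $Y\in\mathbb R^{n\times p}$. Let $\varrho$ be the radius of the ball. Suppose that $\Gamma=Y^TY$ is invertible. Since $n>p$, the pairs $(|x|^2,Y^Tx)$ fill the convex set

$$\{(s,z):\ z^T\Gamma^{-1}z\le s\le\varrho^2\}.$$

By strict convexity, the optimal argument $\zeta(Y)$ of $\Psi$ is unique. By compactness, it is continuous in $Y$.

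Let $s(Y)$ be the least $s$ with $(\zeta-sa)^T\Gamma^{-1}(\zeta-sa)\le s$. It is at most $\varrho^2$, and equality holds there. It is continuous in $Y$: for $a\ne0$ it is the smaller real root of a quadratic with positive leading coefficient, and for $a=0$ it equals $\zeta^T\Gamma^{-1}\zeta$.

Thus $X(Y)=Y\Gamma^{-1}(\zeta-s(Y)a)$ is a continuous definable best response on the matrices of full rank. Extend it by any definable selection. The remaining matrices form a closed set of codimension $n-p+1\ge2$. Theorems 2(ii) and 3 now apply. $\square$

**Proof of Corollary 2.** Each $X_i$ selects a subgradient of the convex function $\max_x(x^Ty-f_i(x))$, so $K$ and $H$ are positive semidefinite. For any bounded $D\succeq0$, the matrix $D^{1/2}AD^{1/2}$ is skew-symmetric. Hence $\det(I-AD)\ge1$, and

$$(I-AD)^{-1}=I+AD^{1/2}(I-D^{1/2}AD^{1/2})^{-1}D^{1/2}$$

is bounded. Taking $D=K(u)$ proves regularity. Taking for $D$ the average of $K$ along a segment proves that $\mathcal U$ is a single point.

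Almost surely, every solution of (2) has $y_i\notin\Sigma_i$ for all $i$. At such a point the subgradient selection is continuous, so the best response is unique. For two solutions, skew-symmetry gives

$$\sum_i(x_i-x_i')^T(y_i-y_i')=0 .$$

Each term is the sum of the nonnegative losses from playing $x_i'$ at $y_i$ and $x_i$ at $y_i'$. All these losses vanish, so $x=x'$. Thus $Z\le1$ almost surely, and Theorem 1 gives the formula. $\square$
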